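\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square,semicolon]{natbib}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for\\ Variance-Reduced Off-Policy Memory-Efficient Policy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy search with stochastic recursive momentum is hard to analyze when its stepsize and momentum parameter are both random. \citet{lyu} state an $O(T^{-2/3})$ bound, free of logarithms, on the average squared gradient norm of such an algorithm, VOMPS. We give a short, self-contained proof of this rate for the same algorithm, assumptions, and hyperparameters. The proof sums a single one-step inequality against an explicit weight, which turns the one troublesome coefficient into minus a square. The original inequality cannot be kept exactly as printed: it lacks a scale factor, and it lacks an $O(1/T)$ term when the gradient bound exceeds the noise level. We prove the corrected inequality with smaller numerical constants, and show by example that neither correction can be dropped.
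\end{abstract}

\section{Introduction}

\textit{Variance-reduced off-policy policy search} aims to improve a target policy from few samples, all collected by another policy. The VOMPS algorithm of \citet{lyu} does so without a reference batch, by feeding an emphatically weighted policy gradient \citep{ace,geoffpac} into STOchastic Recursive Momentum (STORM) \citep{storm}. Its main theorem says that the average squared gradient norm over $T$ steps is $O(T^{-2/3})$ in expectation. This removes a logarithmic factor from the guarantee for STORM.

\emph{Adaptive stepsizes} are the obstacle to a short proof. To remove the logarithm, one divides the recursion for the estimation error by the momentum parameter $\alpha_t$, and must then absorb the increments of $1/\alpha_t$. For a deterministic schedule these increments can be made small \citep{jiang26}. In VOMPS they are random and may be large. For a related algorithm, \citet{stormplus} handle this with a stopping time, separate error estimates before and after it, and a case analysis. \citet{lyu} instead reweight the Lyapunov argument of STORM, and replace the random weights by deterministic powers of $t$ without justification.

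In this paper, we absorb the increments by multiplying the $t$-th step by $1+\lambda\alpha_{t+1}$ for a suitable constant $\lambda$. There are two contributions.
\textbf{(1)} We prove the convergence theorem of VOMPS from one inequality and one weighted sum. The proof uses no stopping time and imports no lemma.
\textbf{(2)} We correct its statement. The printed inequality is false under the assumptions that its proof uses, and we show that the two changes we make are needed. The rate and the range of hyperparameters are unchanged.

Sec.~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:alg} states the theorem and explains the argument. Sec.~\ref{sec:examples} presents the counterexamples, Sec.~\ref{sec:related} credits earlier work, and Sec.~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We recall the two components of VOMPS, to the extent that the analysis needs them.

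\subsection{Stochastic Recursive Momentum}

Let $J:\mathbb{R}^d\to\mathbb{R}$ be a differentiable function to be maximized. At each step $t\ge1$, one sample provides a random map $Z_t(\cdot)$ that estimates $\nabla J(\cdot)$. STORM evaluates it at two consecutive iterates and forms
\begin{equation}
g_t=Z_t(\theta_t)+(1-\alpha_t)\big(g_{t-1}-Z_t(\theta_{t-1})\big).
\label{eq:storm}
\end{equation}
The initial pair $(\theta_0,g_0)$ is arbitrary, subject to $\E\|g_0\|^2<\infty$. We write $\mathcal{F}_t$ for the history generated by $\theta_0,g_0,Z_1,\dots,Z_t$, and $\E_t$ for expectation given $\mathcal{F}_t$. The estimation error is $\epsilon_t=g_t-\nabla J(\theta_t)$.

\subsection{Off-Policy Policy Search}

In VOMPS, $\theta$ parameterizes the target policy $\pi$, and $J$ is the \textit{counterfactual objective}
$J_{\hat\gamma}=\sum_s d_{\hat\gamma}(s)\hat i(s)V_\pi(s)$ of \citet{geoffpac}. Here $V_\pi$ is the value function, $\hat i$ is an interest function, and $d_{\hat\gamma}$ interpolates between the stationary distributions of the behavior and target policies. The critic, the density ratio, and the emphatic weights serve to construct $Z_t$. As in \citet{lyu}, they enter the analysis only through the assumptions on $Z_t$ below.

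\section{Algorithm and Analysis}
\label{sec:alg}

\subsection{The VOMPS Actor Update}

VOMPS combines Eq.~\eqref{eq:storm} with $G_t=\|Z_t(\theta_t)\|$ and, for $t\ge0$,
\begin{equation}
S_t=w+\sum_{i=1}^tG_i^2,\qquad
\eta_t=\frac{k}{S_t^{1/3}},\qquad
\alpha_{t+1}=\beta\eta_t^2,\qquad
\theta_{t+1}=\theta_t+\eta_tg_t.
\label{eq:actor}
\end{equation}
Given any $b>0$ and the constants $L,\sigma$ of Assumption~\ref{ass:oracle}, its hyperparameters are
\begin{equation}
k=\frac{b\sigma^{2/3}}{L},\qquad
\beta=cL^2,\qquad
w=\sigma^2\max\big\{(4b)^3,\,2,\,(cb/4)^3\big\},\qquad
\text{where } c=28+\frac1{7b^3}.
\label{eq:hyper}
\end{equation}

\subsection{Theoretical Analysis}

We begin with the assumptions.

\begin{assumption}[\textbf{Gradient Estimator}]
\label{ass:oracle}
There are $L,G,\sigma>0$ such that, for all $t\ge1$ and $\theta,\theta'\in\mathbb{R}^d$,
\begin{gather*}
\|Z_t(\theta)-Z_t(\theta')\|\le L\|\theta-\theta'\|,\qquad \|Z_t(\theta)\|\le G,\\
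\E_{t-1}Z_t(\theta)=\nabla J(\theta),\qquad \E_{t-1}\|Z_t(\theta)-\nabla J(\theta)\|^2\le\sigma^2.
\end{gather*}
\end{assumption}

\begin{assumption}[\textbf{Bounded Objective}]
\label{ass:range}
$\Delta:=\sup J-\inf J<\infty$.
\end{assumption}

These are the hypotheses used by \citet{lyu}. Assumption~\ref{ass:oracle} is their Assumption~2, together with the unbiasedness required by the lemma they take from STORM. Like them, we do not derive conditional unbiasedness for Markovian data or a learned critic. The constant $\Delta$ is their bound on $J(\theta^*)-J(\theta)$ over all $\theta$; it is finite for bounded rewards and interest. Their assumption on the derivatives of $\log\pi_\theta$ will not be needed.

Let $\Delta_\Phi=\Delta+\E\|\epsilon_0\|^2/(32\eta_0L^2)$, the upper bound through which they specify this constant. Their Theorem~1 asserts that
\begin{equation}
\E\|\nabla J(\hat\theta)\|^2=\E\Big[\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|^2\Big]
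\le\frac{40\Delta_\Phi}{T^{2/3}}+\frac{2\beta^2\sigma^2}{L^2T^{2/3}}.
\label{eq:printed}
\end{equation}
Eq.~\eqref{eq:printed} fails for some values of the parameters (Proposition~\ref{prop:scale}). Our main result is its corrected form.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:oracle} and~\ref{ass:range} hold. For any $b>0$, choose $k,\beta,w$ by Eq.~\eqref{eq:hyper} and put $\kappa=L/b$. For every $T\ge1$, an iterate $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$ satisfies
\begin{equation}
\E\|\nabla J(\hat\theta)\|^2=\E\Big[\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|^2\Big]
\le\frac{4\kappa\Delta_\Phi}{T^{2/3}}+\frac{\beta^2\sigma^2}{\kappa^2L^2T^{2/3}}+\frac RT.
\label{eq:main}
\end{equation}
If $G\le\sigma$, one may take $R=0$. Otherwise $R$ is the explicit constant in Eq.~\eqref{eq:R}, which does not depend on $T$.
\end{theorem}

Thus $O(\varepsilon^{-3/2})$ samples suffice for $\E\|\nabla J(\hat\theta)\|^2\le\varepsilon$. The original proof uses $G$ and $\sigma$ interchangeably, so it addresses the case in which $R=0$. It loses $\kappa$ on replacing $\eta_t^{-3}$ and $\eta_t^{-2}$ by $t$ and $t^{2/3}$: even for $G_t\equiv\sigma$, these grow like $\kappa^3t$ and $\kappa^2t^{2/3}$.

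The idea of our proof is as follows. Write $a_t=\alpha_{t+1}$. The one-step inequality (Lemma~\ref{lem:step}) has one copy of $\|\epsilon_t\|^2$ to spare, while summing it costs $2(1/a_t-1/a_{t-1})$ copies. This cost is at most $2\sqrt{\lambda a_t}$ for a constant $\lambda$. Multiplying the inequality by $1+\lambda a_t$ changes $1/a_t$ into $1/a_t+\lambda$, which has the \emph{same increments}. The cost is therefore unchanged, and the net coefficient of $\|\epsilon_t\|^2$ is at most
\[
2\sqrt{\lambda a_t}-(1+\lambda a_t)=-\big(1-\sqrt{\lambda a_t}\big)^2\le0.
\]
The remaining sums are bounded along each sample path. Table~\ref{tab:compare} compares this with other analyses.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcl}
\toprule
Analysis & Schedule & Log-free? & Control of the changing weights\\
\midrule
\citet{storm} & Eq.~\eqref{eq:actor} & $\times$ & $\beta$ and $w$ tuned to $G$\\
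\citet{lyu} & Eq.~\eqref{eq:actor} & claimed & as above, then treated as deterministic\\
\citet{stormplus} & other, adaptive & \checkmark & stopping time, two error estimates\\
\citet{jiang26} & deterministic, uses $T$ & \checkmark & increments small by design\\
This paper & Eq.~\eqref{eq:actor} & \checkmark & completing a square\\
\bottomrule
\end{tabular}
\caption{Analyses of the recursion in Eq.~\eqref{eq:storm} with one sample per step.}
\label{tab:compare}
\end{table}

\begin{remark}
Let $B=4\kappa\Delta_\Phi+\beta^2\sigma^2/(\kappa^2L^2)$. Once $T\ge(R/B)^3$, the right side of Eq.~\eqref{eq:main} is at most $2B/T^{2/3}$. Hence for $1\le\kappa\le5$, Eq.~\eqref{eq:printed} holds verbatim for all such $T$, and for all $T\ge1$ when $G\le\sigma$.
\end{remark}

\begin{remark}
The original proof ends with an average weighted by $W_t=t^{2/3}$, standing for $(w+tG^2)^{2/3}$. Both choices are increasing and concave on $[0,T]$, so $W_t\ge tW_T/T$ and $W_t/\sum_{i=1}^TW_i\le2/T$. These averages therefore satisfy Eq.~\eqref{eq:main} with an extra factor of $2$.
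\end{remark}

\subsection{ACE-STORM and STORM}

ACE-STORM is the case $\hat\gamma=0$ of VOMPS, so Theorem~\ref{thm:main} covers it. Moreover, the bound in Eq.~\eqref{eq:R} requires only $\beta\ge8L^2$ and $\beta\eta_0^2\le1$. It thus applies to the original tuning of STORM, which is Eq.~\eqref{eq:hyper} with $G$ in place of $\sigma$. For bounded objectives, that algorithm has average squared gradient norm $O(\sigma^{2/3}T^{-2/3}+T^{-1})$ in expectation.

\section{Examples and Results}
\label{sec:examples}

The examples answer two questions. i) Can $\kappa$ or $R$ be removed from Theorem~\ref{thm:main}? ii) Does the rate also hold for the two outputs listed in the pseudo-code of VOMPS? All instances satisfy Assumptions~\ref{ass:oracle} and~\ref{ass:range}. They are constructed in Appendix~\ref{app:examples} and play no part in the proof of Theorem~\ref{thm:main}.

\subsection{The Constants}

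\begin{proposition}
\label{prop:scale}
Let $L=G=1$ and $b\sigma^{2/3}<1/60$. For every large $T$, there is an instance on which $\|\nabla J(\theta_t)\|=1$ for all $t\le T+1$, while the right side of Eq.~\eqref{eq:printed} is less than $1$.
\end{proposition}

Taking $\sigma=1$ and small $b$ shows that $\kappa$ is needed even when $G=\sigma$. Taking $b=1$ and small $\sigma$ shows that $R$ is needed even when $\kappa=1$.

\subsection{The Output Rule}

The pseudo-code of \citet{lyu} returns either $\theta_{T+1}$ or $\theta_\tau$, where $\tau=t$ with probability proportional to $\eta_t^{-2}$.

\begin{proposition}
\label{prop:output}
Let $L=G=\sigma=b=1$. For arbitrarily large $T$, there is an instance with $\Delta_\Phi=1$ on which both $\theta_{T+1}$ and $\theta_\tau$ have expected squared gradient norm $\Omega(T^{-2/5})$.
\end{proposition}

The original theorem must therefore be read as a statement about the uniform average that it displays, as we have done.

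\section{Related Work}
\label{sec:related}

Earlier analyses of recursive momentum fall into three families. The first uses the schedule in Eq.~\eqref{eq:actor}. \citet{storm} introduced it, along with the error recursion and the bound on the noise in terms of $G_t^2$. \citet{lyu} proposed to remove the logarithm by using increasing weights and a bounded objective.

The second family uses deterministic schedules. \citet{liu20} obtain a log-free rate with constant parameters and an initial batch. \citet{jiang26} avoid the batch, with a stepsize that depends on $T$ and increments of $1/\alpha_t$ at most $1/2$. These short proofs do not cover Eq.~\eqref{eq:actor}. They retain the term $\|g_t\|^2$ from the smoothness inequality to cancel its counterpart in the error recursion, as do \citet{page}. Our Lemma~\ref{lem:step} is this known calculation in conditional form.

The third family designs other adaptive schedules \citep{stormplus,metastorm,jiang24}. The analysis of STORM$^+$ by \citet{stormplus} is the closest to ours. From it we take the division by $\eta_t$ and by $\alpha_t$, and the summation by parts against a bounded objective. Comparing a sum with an integral is standard for AdaGrad-type stepsizes. The ingredient that we have not seen elsewhere is the weight $1+\lambda a_t$, which replaces their stopping time.

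\section{Conclusion}
\label{sec:conclusion}

We proved the $O(T^{-2/3})$ guarantee of VOMPS, with corrected constants, by one weighted summation of a one-step inequality. It remains to be seen whether the same weight can accommodate the bias caused by Markovian sampling and a learned critic.

\clearpage
\begin{center}
{\Large\textbf{Appendix}}
\end{center}
\appendix

\section{Hyperparameters}
\label{app:hyper}

By the AM--GM inequality,
\[
cb=14b+14b+\frac1{7b^2}\ge3\cdot28^{1/3}>9,\qquad
cb^2=28b^2+\frac1{14b}+\frac1{14b}\ge\frac3{7^{1/3}}>\frac32.
\]
Since also $c>28$, the maximum in Eq.~\eqref{eq:hyper} is attained by its last entry. Hence $w=\sigma^2(cb/4)^3$, $\eta_0=4/(cL)$, and $\beta\eta_0^2=16/c$. In particular,
\begin{equation}
\beta\ge8L^2\qquad\text{and}\qquad\beta\eta_0^2\le1.
\label{eq:cond}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

Write $J_t=J(\theta_t)$, $\nabla_t=\nabla J(\theta_t)$, and $a_t=\alpha_{t+1}=\beta k^2S_t^{-2/3}$. The two lemmas hold for any $k,\beta,w>0$ satisfying Eq.~\eqref{eq:cond}, which gives $a_t\le1$ and $L\eta_t\le1/2$. Note that $\eta_t$, $a_t$, and $\theta_{t+1}$ are $\mathcal{F}_t$-measurable. By Assumption~\ref{ass:oracle}, $\nabla J$ is $L$-Lipschitz and bounded by $G$. All expectations below are finite, because $\|g_{t+1}\|\le\|g_t\|+2G$ and $w\le S_t\le w+tG^2$.

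\begin{lemma}
\label{lem:step}
For every $t\ge0$,
\[
\|\nabla_t\|^2+\|\epsilon_t\|^2\le
\E_t\Big[\frac2{a_t}\big(\|\epsilon_t\|^2-\|\epsilon_{t+1}\|^2\big)+\frac2{\eta_t}(J_{t+1}-J_t)+4a_tG_{t+1}^2\Big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Smoothness and the identity $2\langle\nabla_t,g_t\rangle=\|\nabla_t\|^2+\|g_t\|^2-\|\epsilon_t\|^2$ give
\begin{equation}
\|\nabla_t\|^2-\|\epsilon_t\|^2+\tfrac12\|g_t\|^2
\le2\langle\nabla_t,g_t\rangle-L\eta_t\|g_t\|^2
\le\frac2{\eta_t}(J_{t+1}-J_t).
\label{eq:ascent}
\end{equation}
By Eq.~\eqref{eq:storm}, $\epsilon_{t+1}=(1-a_t)\epsilon_t+Y-\E_tY$, where
\[
Y=a_tZ_{t+1}(\theta_{t+1})+(1-a_t)\big(Z_{t+1}(\theta_{t+1})-Z_{t+1}(\theta_t)\big).
\]
We have $\|Y\|\le a_tG_{t+1}+L\eta_t\|g_t\|$ and $2L^2\eta_t^2\le a_t/4$. Therefore
\[
\E_t\|\epsilon_{t+1}\|^2\le(1-a_t)^2\|\epsilon_t\|^2+\E_t\|Y\|^2
\le(1-a_t)\|\epsilon_t\|^2+2a_t^2\,\E_tG_{t+1}^2+\frac{a_t}4\|g_t\|^2.
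\]
Multiply by $2/a_t$ and add Eq.~\eqref{eq:ascent}. The terms in $\|g_t\|^2$ cancel.
\end{proof}

The next lemma carries out the weighted summation. Since $S_T\le w+TG^2$, it already gives the rate $O(T^{-2/3})$.

\begin{lemma}
\label{lem:sum}
Let $\lambda=G^4/(\beta k^2)^3$, $D=\Delta+\E\|\epsilon_0\|^2/(\beta\eta_0)$, and $A=2D/k+12\beta k^2$. Then
\[
\E\sum_{t=0}^T\|\nabla_t\|^2\le A\,\E H+4(1+\lambda)G^2,\qquad\text{where } H=S_T^{1/3}+\lambda w^{1/3}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Multiply Lemma~\ref{lem:step} by the $\mathcal{F}_t$-measurable weight $1+\lambda a_t\ge1$, take expectations, and sum. This gives $\E\sum_{t=0}^T\|\nabla_t\|^2\le\E[\Sigma_1+\Sigma_2+\Sigma_3]$, with
\begin{gather*}
\Sigma_1=\sum_{t=0}^T\Big[2\Big(\frac1{a_t}+\lambda\Big)\big(\|\epsilon_t\|^2-\|\epsilon_{t+1}\|^2\big)-(1+\lambda a_t)\|\epsilon_t\|^2\Big],\\
\Sigma_2=2\sum_{t=0}^T\Big(\frac1{\eta_t}+\lambda\beta\eta_t\Big)(J_{t+1}-J_t),\qquad
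\Sigma_3=4\sum_{t=0}^T(a_t+\lambda a_t^2)G_{t+1}^2.
\end{gather*}

\emph{First}, for $1\le t\le T$,
\[
\frac1{a_t}-\frac1{a_{t-1}}=\frac{S_t^{2/3}-S_{t-1}^{2/3}}{\beta k^2}
\le\frac{S_t-S_{t-1}}{\beta k^2S_t^{1/3}}
\le\frac{G^2}{\beta k^2S_t^{1/3}}=\sqrt{\lambda a_t}.
\]
So the coefficient of $\|\epsilon_t\|^2$ in $\Sigma_1$ is at most $2\sqrt{\lambda a_t}-1-\lambda a_t\le0$. That of $\|\epsilon_{T+1}\|^2$ is negative. Using $\beta\eta_0\le1/\eta_0=w^{1/3}/k$, we get
\[
\E\Sigma_1\le\frac{2\,\E\|\epsilon_0\|^2}{\beta\eta_0}\Big(\frac1{\eta_0}+\lambda\beta\eta_0\Big)\le\frac{2(D-\Delta)}k\,\E H.
\]

\emph{Second}, if $p_t\ge0$ is monotone and $v_t\in[0,M]$, then
\begin{equation}
\sum_{t=0}^Tp_t(v_{t+1}-v_t)=p_Tv_{T+1}-p_0v_0+\sum_{t=1}^T(p_{t-1}-p_t)v_t\le M\max\{p_0,p_T\}.
\label{eq:abel}
\end{equation}
Apply this to $v_t=J_t-\inf J$, once with $p_t=1/\eta_t$ and once with $p_t=\eta_t$, to obtain
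\[
\Sigma_2\le2\Delta\Big(\frac1{\eta_T}+\lambda\beta\eta_0\Big)\le\frac{2\Delta}kH.
\]

\emph{Third}, apply Eq.~\eqref{eq:abel} to $v_t=G_t^2$, with $G_0:=0$, and to $p_t=a_t+\lambda a_t^2$. As $p_t$ is a decreasing function of $S_t$ and $G_t^2=S_t-S_{t-1}$,
\[
\Sigma_3-4(1+\lambda)G^2\le4\sum_{t=1}^Tp_tG_t^2
\le4\int_w^{S_T}\Big(\frac{\beta k^2}{s^{2/3}}+\frac{\lambda\beta^2k^4}{s^{4/3}}\Big)ds
\le12\beta k^2\big(S_T^{1/3}+\lambda a_0w^{1/3}\big)\le12\beta k^2H.
\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to evaluate the constants. Let $X=\E\sum_{t=1}^T\|\nabla_t\|^2$. The claim is that $X\le BT^{1/3}+R$, where $B=4\kappa\Delta_\Phi+c^2b^2\sigma^2$. Eq.~\eqref{eq:hyper} gives $A\sigma^{2/3}=2\kappa D+12cb^2\sigma^2$ and $D\le\frac87\Delta_\Phi$. Since $c>28$ and $cb^2>3/2$,
\begin{equation}
B\ge\tfrac72\kappa D+28cb^2\sigma^2\ge\tfrac74A\sigma^{2/3}+10\sigma^2.
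\label{eq:B}
\end{equation}

The variance bound gives $\E S_T\le w+T\sigma^2+X$, so $\E S_T^{1/3}\le w^{1/3}+\sigma^{2/3}T^{1/3}+X^{1/3}$ by concavity. Insert this in Lemma~\ref{lem:sum} and use $AX^{1/3}\le\frac13X+\frac23A^{3/2}$. The result is
\begin{equation}
X\le\tfrac32A\sigma^{2/3}T^{1/3}+R,\qquad
R=A^{3/2}+\tfrac32(1+\lambda)\big(Aw^{1/3}+4G^2\big).
\label{eq:R}
\end{equation}
Together with Eq.~\eqref{eq:B}, this proves Eq.~\eqref{eq:main}.

Finally, let $G\le\sigma$, so that $\lambda\le(cb^2)^{-3}<1/3$. If $T\sigma^2\le w$, then $T^{1/3}\le cb/4$ and $X\le T\sigma^2\le BT^{1/3}$. Otherwise $H\le(2^{1/3}+\frac13)\sigma^{2/3}T^{1/3}$, and Lemma~\ref{lem:sum} gives $X\le\frac74A\sigma^{2/3}T^{1/3}+6\sigma^2\le BT^{1/3}$. So $R$ may be replaced by $0$.
\end{proof}

\section{Details of Examples}
\label{app:examples}

For $\ell\ge2$, let $h(x)=\max\{0,\min\{x,1,\ell+1-x\}\}$. This function equals $1$ on $[1,\ell]$ and has integral $\ell$. For $q\in(0,1]$, $\theta=(x,y)\in\mathbb{R}^2$, and independent uniform signs $\xi_t$, set
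\[
J(\theta)=q\int_0^xh(s)\,ds,\qquad Z_t(\theta)=h(x)\big(q,\ \xi_t\sqrt{1-q^2}\big),\qquad g_0=\nabla J(\theta_0).
\]
The assumptions hold with $L=G=1$ and any $\sigma>0$ such that $\sigma^2\ge1-q^2$, and $\Delta_\Phi=\Delta=q\ell$. By induction in Eq.~\eqref{eq:storm}, the first coordinate of $g_t$ is $qh(x_t)$. Hence $x_t$ and $\eta_t$ are deterministic, with
\[
G_t=h(x_t),\qquad x_{t+1}=x_t+q\eta_th(x_t),\qquad\|\nabla J(\theta_t)\|=qh(x_t).
\]

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Here $k<1/60$. Take $q=1$, $x_0=1$, and $\ell=2+\eta_0+\frac32kT^{2/3}$. Suppose $t\le T$ and $x_0,\dots,x_t\in[1,\ell]$. Then $\eta_i\le ki^{-1/3}$ for $1\le i\le t$, so
\[
1\le x_{t+1}\le1+\eta_0+\tfrac32kt^{2/3}\le\ell.
\]
By induction, the gradient norm is $1$ up to time $T+1$. The right side of Eq.~\eqref{eq:printed} equals $(40\ell+2\beta^2\sigma^2)/T^{2/3}$, which tends to $60k<1$.
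\end{proof}

This instance arises from a two-armed bandit with rewards $r(\pm)=\pm2\ell$ and policy $\pi_\theta(\pm)=\frac12\pm J(\theta)/(4\ell)$. Its expected reward is $J(\theta)$. Under the uniform behavior policy, the importance-weighted gradient estimate $2r(\pm)\nabla\pi_\theta(\pm)$ equals $Z_t(\theta)$.

\begin{proof}[Proof of Proposition~\ref{prop:output}]
Here $k=1$, $\eta_t<1$, and $w$ is an absolute constant. For a large integer $N$, take $T=N^5$, $\ell=N$, and $q=1/N$. The point $x_{T+1}$ depends continuously on $x_0$. It is $0$ for $x_0=0$ and at least $N$ for $x_0=N$, so we may choose $x_0\in(0,N]$ with $x_{T+1}=N$. Then $x_0,\dots,x_{T+1}$ increase within $(0,N]$, and $\|\nabla J(\theta_t)\|^2=T^{-2/5}$ whenever $x_t\ge1$. This settles the claim for $\theta_{T+1}$. For $\theta_\tau$, we show that the times with $x_t\ge1$ carry a constant fraction of $\sum_{t\le T}\eta_t^{-2}$.

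We first bound the total weight. Since $\eta_t(S_t-w)\le\sum_{i=1}^t\eta_ih(x_i)\le Nx_{t+1}$,
\[
\eta_t^{-2}=\eta_tS_t\le w^{2/3}+Nx_{t+1}\qquad(t\le T).
\]
So every weight is $O(N^2)$, and $\eta_t=\Omega(1/N)$. If $x_t<1/N$, then $x_{t+1}<2/N$ and the weight is $O(1)$. A step from $[1/N,1)$ has length $\Omega(N^{-3})$, and a step from $[1,N]$ has length $\Omega(N^{-2})$. Hence only $O(N^3)$ times have $x_t\ge1/N$, and the total weight is $O(T+N^3\cdot N^2)=O(N^5)$.

Now let $n$ count the times $1\le t\le T$ with $x_t\ge1$. Since $n=O(N^3)<T$, the first of them follows a step from below $1$, and so has $x_t<2$. At the $j$-th of them, $S_t\ge j$. Therefore $N-2\le N^{-1}\sum_{j=1}^nj^{-1/3}$, which forces $n=\Omega(N^3)$. These times have total weight at least $\sum_{j=1}^nj^{2/3}=\Omega(N^5)$, as required.
\end{proof}

\end{document}
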